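\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\OPT}{\mathrm{OPT}}

\title{I/O complexity sublinear in the in-degree,\\ for all sparse matrices and polynomial-size caches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Pebble Game with partial computations, a sparse matrix-vector product is a single-level directed acyclic graph (DAG), whose edges carry the matrix entries at no I/O cost. For a typical sparse pattern, every pebbling strategy pays a constant number of transfers per edge. We show that this cost can be avoided for \emph{every} pattern by passing to an equivalent DAG that uses subtraction. Consider an $n\times n$ matrix over a commutative ring with $nd$ nonzeros, $d\geq1$, and a fast memory of at least $n^{\mu}$ words, for any fixed $\mu>0$. We construct a DAG that computes the product and can be pebbled with cost $O(nd^{1-\gamma})$, where $\gamma>0$ depends only on $\mu$. For tall matrices we obtain the optimal cost. With $C$ columns, $R\geq C^{1+\delta}$ rows, and a fast memory of $C^\mu$ words, $O(R)$ transfers suffice even if every row has $C^{\kappa}$ nonzeros, where $\kappa>0$ depends only on the fixed constants $\delta,\mu>0$. The first bound extends to multi-level DAGs of weighted sums, with a logarithmic loss, and to products with several vectors in which the matrix must also be read from memory. The exponents $\gamma$ and $\kappa$ are very small.
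\end{abstract}

\section{Introduction}
The Input/Output (I/O) complexity of a computation is the number of transfers that it needs between a fast memory (cache) of $M$ words and an unbounded main memory \cite{aggarwal1988}. Since the work of Hong and Kung \cite{hong1981}, it has been studied by writing the computation as a Directed Acyclic Graph (DAG) and playing the \emph{Red-Blue Pebble Game} (RBPG) on it. Sparse matrix operations fit this framework poorly, because a node may have more predecessors than there are words in the cache. Sobczyk \cite{sobczyk2024} addressed this with a game that allows \emph{partial computations}. Here the update $y\gets y+Ax$ is the single-level DAG $G_A$, which has an edge from $x_j$ to $y_i$ for each nonzero $A_{ij}$.

One motivation for that game is that equivalent DAGs can have different pebbling costs, so a careless transformation wastes I/O. Partial computations settle this issue as far as the order of the additions is concerned. However, for most sparse matrices no order is good. If $A$ is a random $n\times n$ matrix with $d$ nonzeros per row and $dM\leq n^{1-\varepsilon}$, then any $2M$ nodes of $G_A$ span only $O(M)$ edges, and every strategy costs $\Omega(nd)$ (Proposition \ref{prop:lower}). A cache of size $n^{0.9}$ is then, up to a constant factor, no more useful than a cache of size two.

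In this work we ask whether that cost belongs to the matrix or only to the DAG $G_A$. We allow any DAG that computes the same linear map, in the following setting.

\begin{assumption}\label{ass:ring}
Words are elements of a commutative ring with identity, such as the reals or the integers modulo $2^w$. The edge weights are part of the DAG, and only node values are transferred.
\end{assumption}

The second part is the usual accounting of the game, and Corollary \ref{cor:spmm} removes it when there are several vectors. To see what subtraction can offer, take two edges that perform $y_1\gets y_1+\alpha x_1$ and $y_2\gets y_2+\beta x_2$. They can be replaced by
\[
z\gets \alpha x_1+\beta x_2,\qquad y_1\gets y_1+z-\beta x_2,\qquad y_2\gets y_2+z-\alpha x_1 .
\]
Suppose that the nodes are divided into parts, with $x_1,y_2$ in one part and $x_2,y_1$ in another. Both original edges cross between the parts. After the replacement the two corrections stay inside the parts, which share only the word $z$. We will let many edges share one word in this way, for an arbitrary pattern. The corrections are more numerous than the original edges, but they form smaller subproblems, to which the same transformation applies.

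\paragraph{Contributions.}
Under Assumption \ref{ass:ring}, we prove the following for any fixed $\mu,\delta>0$.
\begin{enumerate}[(i)]
\item If $M\geq n^\mu$, every $n\times n$ matrix with at most $nd$ nonzeros, $d\geq 1$, is computed by a DAG with pebbling cost $O(nd^{1-\gamma})$, where $\gamma=\gamma(\mu)>0$ (Theorem \ref{thm:square}). Nothing is assumed about the pattern, the entries, or the density. In particular, the result covers expanders of large constant degree.
\item If $M\geq C^\mu$, every $R\times C$ matrix with $m$ nonzeros is computed by a DAG with cost $O(R+C^{1+\delta}+m/C^\kappa)$, where $\kappa=\kappa(\delta,\mu)>0$ (Theorem \ref{thm:tall}). For $R\geq C^{1+\delta}$ and up to $C^\kappa$ nonzeros per row, this is $O(R)$, the cost of writing the output.
\item If $M\geq n^\mu$, a DAG of any depth with $n$ nodes and $nd$ edges, in which each node applies an arbitrary function to a weighted sum of its predecessors, can be evaluated with $O(nd^{1-\gamma}\log^\gamma n)$ transfers (Corollary \ref{cor:dag}).
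\item Suppose that the matrix entries must be read as well, and that cache-lines have $B$ words, with $M\geq\max\{n^\mu,B^2\}$. Then the product of a matrix as in (i) with $r\geq B$ vectors takes $O(nd^{1.02}+rnd^{1-\gamma'}/B)$ transfers, where $\gamma'=\gamma'(\mu)>0$, by a program that depends on the pattern (Corollary \ref{cor:spmm}).
\end{enumerate}

\paragraph{Prior work.}
The game with partial computations is due to \cite{sobczyk2024}, where optimal pebbling of single-level DAGs is shown to be NP-hard and is approximated within a constant for $M=2$. Papp, Sobczyk, and Yzelman \cite{papp2025} developed a variant that directly extends the RBPG, together with lower bound tools. Both works optimize the strategy for a given DAG. Tight worst-case I/O bounds were obtained by Bender et al.\ \cite{bender2010} for sparse matrix-vector products, and by Greiner and Jacob \cite{greiner2010} for sparse-dense products. These bounds concern semiring programs, and (iv) shows that the second one fails over rings, already for slowly growing $d$. The recent structure-dependent bounds of Dinh et al.\ \cite{dinh2026} for sparse-sparse products also exclude cancellation.

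Cancellation was recently brought to sparse problems by Alman and Vassilevska Williams \cite{alman2026}, who compute selected entries of a thin matrix product in subquadratic time. Their method was simplified by Karingula and Lovett \cite{karingula2026} and extended by Alman, Nogler, and Vassilevska Williams \cite{alman2027}, who multiply a matrix with $n^{3/2}$ nonzeros by $\sqrt n$ vectors in time $O(n^{2-\beta})$ for a constant $\beta>0$. These algorithms save arithmetic, which ours do not. Their savings come from treating many vectors together, and their bounds do not improve on the direct method for one vector or for bounded degree. In distributed computing, Prakash et al.\ \cite{prakash2018} use coding to trade replicated computation for communication on random graphs. To our knowledge, no bound of $o(nd)$ transfers was known for all patterns when $dM\leq n^{1-\varepsilon}$.

Our basic step combines known ideas. Multiplying two sums and subtracting the cross terms is Pan's aggregation technique \cite{pan1978}. Serving many requests with one word, whose unwanted terms each recipient removes locally, is the principle of coded caching \cite{maddah2014}. Its connection to induced matchings is developed in \cite{shanmugam2017}; see \cite{birk1993} for an earlier use of such matchings on shared channels. The way we group edges, by exchanging coordinates according to the words of a code, adapts a construction of Alon, Moitra, and Sudakov \cite{alon2012}. What we add is a reduction in which forming the sums, distributing them, and correcting them are all smaller sparse products. For tall matrices we also add an unbalanced version that loses only a constant factor per level.

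\section{Pebble game and DAG transformations}\label{sec:square}
We first recall the model of \cite{sobczyk2024}. Every node holds a word, and deleting an edge $(u,v)$ of weight $w$ performs $v\gets v+wu$. A DAG \emph{computes} the matrix $A$ if it has inputs $x_j$ without incoming edges, outputs $y_i$ without outgoing edges, and possibly auxiliary nodes with initial value zero, such that the outputs end with the value $y+Ax$.

\paragraph{Game rules.}
The board is initially empty, and it never holds more than $M$ pebbles. The moves are listed in Table \ref{tab:rules}. A strategy must delete every edge and leave no pebble on an output. We write $\OPT_M(G)$ for the least cost of a strategy on $G$.

\begin{table}[htb]
\centering\small
\caption{Moves of the pebble game with partial computations.}\label{tab:rules}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lcl}
\hline
Move & Cost & Effect\\\hline\hline
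LOAD & 1 & Put a red pebble on an empty node.\\
REMOVE & 0 & Take a red pebble off the board.\\
COMPUTE & 0 & Delete $(u,v)$ and make $v$ yellow, if both are pebbled and no edge enters $u$.\\
STORE & 1 & Turn a yellow pebble red.\\\hline
\end{tabular}
\end{table}

The segment argument of \cite{hong1981} gives the following baseline. It is standard, and we include it for comparison.

\begin{proposition}\label{prop:lower}
Fix $\varepsilon>0$ and $b\geq1$. Let $C\leq R\leq C^b$ and $dM\leq C^{1-\varepsilon}$. If each row of an $R\times C$ matrix $A$ has its nonzeros in an independent, uniformly random set of $d\geq1$ columns, then $\OPT_M(G_A)=\Omega(Rd)$ with probability $1-o(1)$ as $C\to\infty$.
\end{proposition}
\begin{proof}
Fix an integer $D\geq\max\{11,(2b+3)/\varepsilon\}$. Any $DM$ given positions are all nonzero with probability at most $(d/C)^{DM}$. Hence the probability that some $2M$ rows and $2M$ columns span at least $DM$ nonzeros is at most
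\[
(RC)^{2M}\binom{4M^2}{DM}\Big(\frac dC\Big)^{DM}
\leq C^{(2b+2)M}\Big(\frac{4eMd}{DC}\Big)^{DM}\leq C^{-M}.
\]
Suppose that this event does not occur. Cut a strategy into segments of $M$ loads each, the last possibly shorter. A segment involves at most $2M$ nodes, so it deletes fewer than $DM$ edges. The number of loads is therefore at least $Rd/D-M=\Omega(Rd)$.
\end{proof}

\paragraph{Tile programs.}
All our DAGs have the following form. A \emph{tile} of side $s$ is an instruction $z_I\gets z_I+Hz_J$, where $I$ and $J$ are disjoint sets of at most $s$ nodes each and $H$ is any matrix. It \emph{reads} $J$, \emph{modifies} $I$, and has cost $|I|+|J|$. A \emph{tile program} is a sequence of tiles in which inputs are never modified, outputs are never read, and no node is modified after it has been read. Let $c_s(A)$ be the least total cost of a program of side $s$ that performs $y\gets y+Ax$.

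A matrix always comes with a \emph{pattern}, a set of positions outside of which it vanishes. We call these positions nonzeros even if an entry happens to be zero. All choices below depend only on the pattern. The \emph{work} of a program is the number of nonzeros in its tiles, plus the number of ring operations used to obtain them from the entries of $A$.

\begin{proposition}\label{prop:tiles}
A tile program for $A$ with side $s\leq M/2$ and cost $c$ gives a DAG $G$ that computes $A$ and has $\OPT_M(G)\leq2c$. The number of edges of $G$ is at most the work.
\end{proposition}
\begin{proof}
Create an edge for each nonzero of each tile. If the same edge occurs in several tiles, give the total weight to its first occurrence. To execute a tile, load $I\cup J$, delete the edges of the tile, store the modified nodes, and clear the board. The deletions are legal because all edges entering $J$ belong to earlier tiles. The cost is at most $|J|+2|I|$.
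\end{proof}

If every update $v\gets v+wu$ is given its own node, the same schedule pebbles a DAG of in-degree two in the original RBPG, with $2s+1$ red pebbles. Our two theorems therefore hold in that game too, for $M\geq 3$.

We use the following rules without further mention.
\begin{itemize}
\item A matrix with $m$ nonzeros has $c_s\leq2m$, with one tile per nonzero. An $R\times C$ matrix with $C\leq s$ has $c_s\leq R+C\lceil R/s\rceil\leq 2R+C$.
\item Concatenating programs gives $c_s(A+A')\leq c_s(A)+c_s(A')$ and $c_s(UV)\leq c_s(U)+c_s(V)$. In the second case, $Vx$ is accumulated in new auxiliary nodes.
\item Permuting rows or columns, or padding with zeros, does not change the cost. We call a matrix \emph{block-diagonal} if it is so after such permutations. Its cost is at most the total cost of its blocks.
\item A row with $h$ nonzeros can be \emph{split} into $\lceil h/\Delta\rceil$ rows with at most $\Delta$ nonzeros each. Doing this to all $R$ rows writes $A=FA_1$, where $A_1$ has at most $R+m/\Delta$ rows and $F$ has a single $1$ in each column. Columns are split in the same way, giving $A=A_1F'$.
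\end{itemize}

\paragraph{Aggregating edges.}
When the rows and the columns are partitioned into classes, the intersection of a row class and a column class is called a \emph{cell}. The first step is to spread the nonzeros evenly over the cells.

\begin{lemma}\label{lem:balance}
Let $A$ be an $R\times C$ matrix with $m$ nonzeros, and let $K_1,K_2,T$ be positive integers with $K_1\mid R$, $K_2\mid C$, and $TK_1K_2\geq2m$. Suppose that each row has at most $K_2$ nonzeros and each column at most $K_1$. Then the rows can be partitioned into $K_1$ equal classes, and the columns into $K_2$ equal classes, so that after removing at most $K_1K_2$ nonzeros every cell contains at most $T$.
\end{lemma}
\begin{proof}
Choose the two partitions independently and uniformly. Two distinct rows share a class with probability at most $1/K_1$, and two distinct columns with probability at most $1/K_2$. Let $X_c$ be the number of nonzeros in cell $c$, and let $\lambda=m/(K_1K_2)\leq T/2$.

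The sum $\sum_cX_c^2$ counts ordered pairs of nonzeros in a common cell. Equal pairs contribute $m$. There are at most $mK_2$ distinct pairs in a common row, which contribute at most $m$ in expectation, and the same bound holds for columns. The remaining pairs contribute at most $m^2/(K_1K_2)$ in expectation. Thus
\[
\mathbb E\sum_c(X_c-\lambda)^2=\mathbb E\sum_cX_c^2-\frac{m^2}{K_1K_2}\leq3m .
\]
If $X_c>T$, then $(X_c-\lambda)^2\geq4(X_c-T)(T-\lambda)\geq2T(X_c-T)$. The expected number of nonzeros to be removed is therefore at most $3m/(2T)\leq\frac34K_1K_2$. By Markov's inequality, the partitions succeed with probability at least $1/4$.
\end{proof}

We also need the usual greedy construction of a code.

\begin{lemma}\label{lem:code}
For integers $k\geq2$, $a\geq1$, and for $0<\eta<1-1/k$, there are at least $e^{2\eta^2a}$ words in $[k]^a$ whose pairwise Hamming distances exceed $(1-1/k-\eta)a$.
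\end{lemma}
\begin{proof}
By Hoeffding's inequality, a random word agrees with a fixed word in at least $(1/k+\eta)a$ positions with probability at most $e^{-2\eta^2a}$. Repeatedly pick a remaining word and discard all words that agree with it this often.
\end{proof}

The next lemma is the transformation itself. It replaces up to $T$ edges by one auxiliary node, and it confines the corrections to rows and columns whose labels agree in $t$ bits.

\begin{lemma}\label{lem:aggregate}
Let $q=2^a$, and let $\mathcal T\subseteq[k]^a$ consist of $T$ words with pairwise distances at least $t$. Suppose that the rows of $A$ are partitioned into $K_1=qg$ classes, and its columns into $K_2=q^{k-1}g'$ classes, with at most $T$ nonzeros per cell. Index the row and column classes by
\[
(u,f)\in\{0,1\}^a\times[g]\qquad\text{and}\qquad(v,f')\in\{0,1\}^{(k-1)a}\times[g'],
\]
and call $u,v$ the \emph{labels} and $f,f'$ the \emph{groups}. Then
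\begin{equation}\label{eq:identity}
A=UV-W,\qquad W=\sum_{\tau,\sigma\in\mathcal T,\ \tau\neq\sigma}W_{\tau\sigma},
\end{equation}
with the following properties.
\begin{enumerate}[(a)]
\item The product $UV$ has $K_1K_2$ inner indices $\omega=(z,f,f')\in\{0,1\}^{ka}\times[g]\times[g']$. Column $\omega$ of $U$ has at most $T$ nonzeros, all in rows of group $f$. Row $\omega$ of $V$ has at most $T$ nonzeros, all in columns of group $f'$.
\item Each $W_{\tau\sigma}$ has at most $K_1K_2$ nonzeros. There are maps $\pi,\pi'$, depending only on $\tau,\sigma$ and each selecting $t$ distinct bits of a label, such that the labels $u,v$ of every nonzero of $W_{\tau\sigma}$ satisfy $\pi(u)=\pi'(v)$.
\item If each row of $A$ has at most $d$ nonzeros, then each row of $W$ has at most $dT$.
\end{enumerate}
All these matrices are obtained from $A$ with $O(T^2K_1K_2)$ ring operations.
\end{lemma}
\begin{proof}
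View $z$ as an $a\times k$ array of bits. For $\tau\in\mathcal T$, let $u_\tau(z)=(z_{1,\tau_1},\dots,z_{a,\tau_a})$, and let $v_\tau(z)$ list the other $(k-1)a$ bits in the lexicographic order of their positions. For each fixed $\tau$, the map
\[
\mathrm{cell}_\tau(z,f,f')=\big((u_\tau(z),f),\,(v_\tau(z),f')\big)
\]
is a bijection from the inner indices to the cells.

Distribute the nonzeros so that $A=\sum_{\tau\in\mathcal T}A_\tau$ and each $A_\tau$ has at most one nonzero per cell. Whenever $A_\tau$ has a nonzero at a position $(i,j)$ in $\mathrm{cell}_\tau(\omega)$, put
\[
(U_\tau)_{i\omega}=1,\qquad(V_\tau)_{\omega j}=A_{ij}.
\]
All other entries of $U_\tau$ and $V_\tau$ are zero. Each column of $U_\tau$ and each row of $V_\tau$ has at most one nonzero, and $U_\tau V_\tau=A_\tau$ because $\mathrm{cell}_\tau$ is a bijection. Define
\[
U=\sum_\tau U_\tau,\qquad V=\sum_\tau V_\tau,\qquad W_{\tau\sigma}=U_\tau V_\sigma .
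\]
Expanding $UV$ gives \eqref{eq:identity}, and (a) holds by construction.

Each index $\omega=(z,f,f')$ contributes to at most one position of $W_{\tau\sigma}$. This bounds the number of nonzeros and the number of operations. That position has row label $u_\tau(z)$ and column label $v_\sigma(z)$. Choose $t$ coordinates $p$ with $\tau_p\neq\sigma_p$. For each of them, the bit $z_{p,\tau_p}$ occurs both in $u_\tau(z)$ and in $v_\sigma(z)$, at places that do not depend on $z$. Selecting these places defines $\pi$ and $\pi'$, which proves (b).

For (c), row $i$ has at most $d$ nonzeros in all the matrices $U_\tau$ together. Each of them contributes at most one position of $W$ for every $\sigma\neq\tau$.
\end{proof}

\paragraph{The general bound.}
For a square matrix, the parameters can be chosen so that $U$, $V$, and every $W_{\tau\sigma}$ are block-diagonal with polynomially smaller blocks.

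\begin{theorem}\label{thm:square}
For every $\mu\in(0,1]$ there is $\gamma=\gamma(\mu)>0$ with the following property. Let $d\geq1$ and $M\geq\max\{2,n^\mu\}$, and let $A$ have at most $n$ rows, at most $n$ columns, and at most $nd$ nonzeros. Under Assumption \ref{ass:ring}, $A$ is computed by a DAG $G$ with
\[
\OPT_M(G)=O(nd^{1-\gamma}).
\]
More precisely, $A$ has a tile program of side $\lfloor M/2\rfloor$, cost $O(nd^{1-\gamma})$, and work $O(nd^{1.02})$. The implied constants depend only on $\mu$.
\end{theorem}
\begin{proof}
Let $\gamma_0=1$ and $\gamma_{\ell+1}=\gamma_\ell^2/120$. We prove the following by induction on $\ell$, with constants that depend only on $\ell$.
\begin{quote}
$(\mathrm H_\ell)$\quad If $n\leq s^{(10/9)^\ell}$ and $d\geq1$ is real, then every matrix with at most $n$ rows, $n$ columns, and $nd$ nonzeros has a program of side $s$, cost $O(nd^{1-\gamma_\ell})$, and work $O(nd^{1.02})$.
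\end{quote}
For $\ell=0$ one tile suffices. Assume $(\mathrm H_\ell)$, write $\gamma=\gamma_\ell$, and let $n\leq s^{(10/9)^{\ell+1}}$. Then $(\mathrm H_\ell)$ applies to all sizes up to $n^{0.9}$. We may assume $d\leq n$. We may also assume that $n$ exceeds any given absolute constant, since otherwise one tile per nonzero is enough.

\emph{Decomposition for small $d$.} Suppose first that $d\leq n^{1/40}$. Set $T=\lfloor d^{\gamma/3}\rfloor$, and let $P$ be the least power of two with $P^2\geq2nd/T$. Since $1\leq T\leq d$, we have
\[
2n\leq P^2<8nd/T,\qquad d\leq P\leq n .
\]
Split the rows and the columns so that each has at most $P$ nonzeros. This leaves at most $n+nd/P\leq2n$ of each, and it adds $O(n)$ to the cost and the work. Pad the result to size $N\times N$, where $N$ is the power of two in $[2n,4n)$.

Apply Lemma \ref{lem:balance} with $K_1=K_2=P$. The at most $P^2$ removed nonzeros get one tile each, at cost $O(nd/T)$. To the remaining matrix apply Lemma \ref{lem:aggregate} with
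\[
k=2,\qquad a=\lfloor\tfrac13\log_2n\rfloor,\qquad q=2^a,\qquad g=g'=P/q,\qquad t=\lceil a/3\rceil .
\]
Here $q$ divides $P$, because both are powers of two and $q\leq n^{1/3}\leq P$. The required code exists for large $n$: Lemma \ref{lem:code} with $\eta=1/6$ provides $e^{a/18}=\Omega(n^{1/40})$ words, whereas $T\leq n^{1/120}$.

\emph{The factors $U$ and $V$.} By (a), $U$ is block-diagonal with $P/q$ blocks, one per row group. A block has $Pq$ columns, $Nq/P\leq2Pq$ rows, and at most $TPq$ nonzeros. Moreover,
\[
2Pq=O(n^{1/2+1/80+1/3}),
\]
which is at most $n^{0.9}$ for large $n$. Apply $(\mathrm H_\ell)$ to each block, with size $2Pq$ and with $T$ in place of $d$. The total cost is $O(P^2T^{1-\gamma})=O(ndT^{-\gamma})$, and the total work is $O(P^2T^{1.02})=O(ndT^{0.02})$. The same argument applies to $V$, with one block per column group.

\emph{The corrections.} All labels occur equally often, so by (b) each $W_{\tau\sigma}$ is block-diagonal with $2^t$ square blocks of size $n'=N/2^t$. We have $n'=O(n^{8/9})$, so $n'\leq n^{0.9}$ for large $n$. The nonzeros may be spread unevenly among the blocks. Write each block as a sum of matrices with at most $n'd$ nonzeros each. The total number of summands needed is at most
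\[
2^t+\frac{P^2}{\lfloor n'd\rfloor}=O(2^t).
\]
Applying $(\mathrm H_\ell)$ to them gives a program for $-W_{\tau\sigma}$ with cost $O(nd^{1-\gamma})$ and work $O(nd^{1.02})$. There are fewer than $T^2$ pairs $(\tau,\sigma)$.

\emph{Total for small $d$.} Since $\frac12d^{\gamma/3}\leq T\leq d^{\gamma/3}$ and $\gamma\leq1$, the cost is
\begin{equation}\label{eq:small}
O\big(n+nd/T+ndT^{-\gamma}+T^2nd^{1-\gamma}\big)=O\big(nd^{1-\gamma^2/3}\big).
\end{equation}
The work, including the $O(T^2P^2)$ operations of Lemma \ref{lem:aggregate}, is $O(T^2nd^{1.02})=O(nd^{1.8})$.

\emph{Arbitrary $d$.} Let $d_0=d^{1/40}\leq n^{1/40}$, and write the matrix as a sum of $O(d/d_0)$ matrices with at most $nd_0$ nonzeros each. By \eqref{eq:small}, the total cost is $O(nd\cdot d_0^{-\gamma^2/3})=O(nd^{1-\gamma_{\ell+1}})$. The total work is $O(nd\cdot d_0^{0.8})=O(nd^{1.02})$. This proves $(\mathrm H_{\ell+1})$.

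Finally, let $s=\lfloor M/2\rfloor$. If $n$ is bounded in terms of $\mu$, one tile per nonzero suffices. Otherwise $s\geq n^{\mu/2}$, and the theorem follows from Proposition \ref{prop:tiles} and $(\mathrm H_\ell)$ with $\ell=\lceil\log_{10/9}(2/\mu)\rceil$. The exponent is $\gamma(\mu)=120^{1-2^\ell}\geq2^{-O(\mu^{-7})}$.
\end{proof}

By Proposition \ref{prop:lower}, when $M\geq n^\mu$ and $dM\leq n^{1-\varepsilon}$, this improves on the optimal pebbling of $G_A$ by a factor $\Omega(d^\gamma)$ for almost every pattern with $d$ nonzeros per row.

\paragraph{Discussion and extensions.}
Theorem \ref{thm:square} treats a single level, and it does not charge for the weights. We relax these two restrictions in turn.

Consider first a DAG of any depth, in which each node $v$ adds a weighted sum of its predecessors to its initial value and then applies a function $\varphi_v$ from words to words. Applying $\varphi_v$ inside the cache is free. Sparse triangular solves and sparse feed-forward neural networks have this form.

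\begin{corollary}\label{cor:dag}
Let such a DAG have $n\geq2$ nodes and at most $nd$ edges, where $d\geq1$, and let $M\geq\max\{2,n^\mu\}$. Under Assumption \ref{ass:ring}, all node values can be computed with $O(nd^{1-\gamma}\log^\gamma n)$ transfers, where $\gamma=\gamma(\mu)$.
\end{corollary}
\begin{proof}
If $d<\log_2n$, processing the edges one at a time meets the bound. Otherwise, order the nodes topologically and pad their number to a power of two. To evaluate an interval of nodes, evaluate its first half, add the contributions of the first half to the second half, and then evaluate the second half. For a single node $v$, load it, apply $\varphi_v$, and store it.

The middle step for an interval $I$ is a product with an $n_I\times n_I$ matrix that has $m_I$ nonzeros, where $n_I\leq n$. By Theorem \ref{thm:square} it costs $O(n_I(1+m_I/n_I)^{1-\gamma})$. We have $\sum_Im_I\leq nd$ and $S:=\sum_In_I=\Theta(n\log n)=O(nd)$. By concavity, the total is
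\[
O\big(S(1+nd/S)^{1-\gamma}\big)=O\big(S^\gamma(nd)^{1-\gamma}\big)=O(nd^{1-\gamma}\log^\gamma n).\qedhere
\]
\end{proof}

Next consider the $(M,B)$-I/O model, in which a transfer moves a cache-line of $B$ words. As in \cite{greiner2010}, the program may depend on the pattern of $A$, but the entries of $A$ start in the main memory.

\begin{corollary}\label{cor:spmm}
Let $A$ be an $n\times n$ matrix over a commutative ring with at most $nd$ nonzeros, where $d\geq1$ and $n$ is large enough in terms of $\mu$. Let $X,Y$ be $n\times r$ matrices stored by rows, with $r\geq B$ and $M\geq\max\{n^\mu,B^2\}$. Then $Y\gets Y+AX$ can be computed with
\[
O\big(nd^{1.02}+rnd^{1-\gamma'}/B\big)
\]
transfers, including those for the entries of $A$, where $\gamma'=\gamma(\mu/3)$.
\end{corollary}
\begin{proof}
Take the program of Theorem \ref{thm:square} with side $s=\lfloor\sqrt M/8\rfloor\geq n^{\mu/3}$, and let each node hold a row of $r$ words. First compute all tile entries, with $O(1)$ transfers per ring operation. For each tile, load its at most $s^2$ entries, with one transfer each, and keep them in the cache. Altogether these transfers are bounded by a constant times the work.

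Then apply the tile to $B$ columns at a time. This needs at most $4s$ cache-lines, which occupy at most $M/2$ words. A tile of cost $c$ thus takes $O(c\lceil r/B\rceil)=O(cr/B)$ further transfers.
\end{proof}

For $B=1$ and $r\geq d^{0.03}$ the second term dominates, so a constant degree needs only a constant number of vectors. For $r=n$, $M\geq B^2$, and $dM\leq n^{1-\varepsilon}$, the worst-case complexity of semiring programs is $\Theta(dn^2/B)$ \cite{greiner2010}. If also $M\geq n^\mu$, Corollary \ref{cor:spmm} gives $O(d^{1-\gamma'}n^2/B)$ for every pattern.

Some growth of the cache is necessary in Theorem \ref{thm:square}. Take the ring $\mathbb F_2$, with $d\leq\sqrt n$ and $M=O(\log n)$. On any DAG, a segment of $M$ transfers applies a linear map from at most $2M$ words to at most $2M$ words. It is described by $4M^2$ bits and $O(M)$ node names. A strategy of cost $Q\leq3nd$ involves $O(nd)$ nodes, so the matrix that it computes is described by $O((Q+M)\log n)$ bits. There are at least $n^{nd/2}$ matrices with $d$ ones per row, and hence almost all of them require $Q=\Omega(nd)$.

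\section{Optimal algorithms for tall matrices}\label{sec:tall}
In the proof of Theorem \ref{thm:square}, every output takes part in up to $T^2$ separate corrections. When there are many more rows than columns, we can merge all the corrections of a row and pay for this by loading the inputs more often. We also choose the row groups small enough that $U$ needs no recursion. The total number of rows then only doubles at each level. Finally, we take a large alphabet size $k$, so that the total number of columns grows slowly.

\begin{lemma}\label{lem:tall}
Let $k\geq4$ and $d\geq1$ be integers, and let $q=2^a$ satisfy $q^{k+1}\leq s$ and $12d^2\leq q^{1/k^2}$. Let $A$ be an $R\times C$ matrix with at most $d$ nonzeros per row, where $q^{k+1}\mid R$ and $C>s$. Then there are matrices $A^{(1)},\dots,A^{(2q)}$, each with $R/q$ rows, at most $Cq^{-1+3/k}$ columns, and at most $2d^2$ nonzeros per row, such that
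\[
c_s(A)\leq4(R+C)+\sum_{i=1}^{2q}c_s(A^{(i)}).
\]
\end{lemma}
\begin{proof}
Put $K_1=R/q^k$, $K_2=q^k$, and $T=2d$, so that $K_1K_2=R$. Split the columns so that each has at most $K_1$ nonzeros. Since $d\leq q$, the number of columns becomes at most
\[
C+Rd/K_1=C+dq^k\leq C+s\leq2C .
\]
The splitting therefore costs at most $4C$. Pad the number of columns to a multiple $C'\leq3C$ of $K_2$.

Each row has at most $d\leq K_2$ nonzeros, and $TK_1K_2=2dR$, so Lemma \ref{lem:balance} applies. It removes at most $R$ nonzeros, which cost at most $2R$. To the rest apply Lemma \ref{lem:aggregate} with
\[
g=R/q^{k+1},\qquad g'=q,\qquad t=\lceil(1-2/k)a\rceil .
\]
The code exists by Lemma \ref{lem:code} with $\eta=1/k$, because $T\leq q^{1/k^2}\leq e^{2a/k^2}$. We treat the three matrices in \eqref{eq:identity} separately.
\begin{itemize}
\item By (a), $U$ is block-diagonal with $g$ blocks of size $q^{k+1}\times q^{k+1}$. Each block is a single tile, so $c_s(U)\leq2R$.
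\item By (a), $V$ is block-diagonal with $q$ blocks. Each has $R/q$ rows, $C'/q\leq3C/q\leq Cq^{-1+3/k}$ columns, and at most $T\leq2d^2$ nonzeros per row. These blocks are the first $q$ matrices.
\item Partition the rows of $W$ by their label $u$, which gives $q$ matrices with $R/q$ rows each. By (c), every row has at most $dT=2d^2$ nonzeros. For fixed $u$ and $(\tau,\sigma)$, property (b) confines the nonzeros to $C'/2^t$ columns. The rows with label $u$ therefore use at most
\[
T^2C'/2^t\leq12d^2\,Cq^{-1+2/k}\leq Cq^{-1+3/k}
\]
columns. After deleting the unused columns and changing signs, we obtain the other $q$ matrices.
\end{itemize}
The costs outside these $2q$ matrices add up to at most $4C+2R+2R$.
\end{proof}

The number of nonzeros per row is roughly squared at each level. This does not affect the cost as long as the hypothesis of the lemma holds, and only a constant number of levels is needed.

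\begin{theorem}\label{thm:tall}
For all $\delta,\mu\in(0,1]$ there is $\kappa>0$ with the following property. Let $A$ be an $R\times C$ matrix with $m$ nonzeros, and let $M\geq\max\{2,C^\mu\}$. Under Assumption \ref{ass:ring}, each of $A$ and $A^\top$ is computed by a DAG $G$ with
\[
\OPT_M(G)=O\big(R+C^{1+\delta}+m/C^\kappa\big),
\]
where the constant depends only on $\delta$ and $\mu$. In particular, if $R\geq C^{1+\delta}$, $m\leq RC^\kappa$, and no row of $A$ is zero, then the least pebbling cost over all DAGs that compute $A$ is $\Theta(R)$.
\end{theorem}
\begin{proof}
\emph{Parameters.} Set
\[
k=\lceil3/\delta\rceil+3,\qquad\theta=1-\frac3k,\qquad L_0=\Big\lceil\frac{8(k+1)}\mu\Big\rceil,\qquad\kappa=\frac{\mu\,2^{-L_0}}{8k^2(k+1)} .
\]
Note that $1/\theta=1+3/(k-3)\leq1+\delta$. Let $s=\lfloor M/2\rfloor$. If $C\leq s$, then $c_s(A)\leq2R+C$. If $C$ is bounded in terms of $\delta$ and $\mu$, then $c_s(A)\leq2RC=O(R)$. Assume therefore that $C>s$ and that $C$ is large.

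Let $q$ be the largest power of two with $q^{k+1}\leq s$. For large $C$ we have $q\geq C^{\mu/(4(k+1))}$. Let $L\geq1$ be the least integer with $Cq^{-\theta L}\leq s$. By minimality, $q^{\theta L}<Cq/s\leq C/q^k$. Raising this to the powers $1/\theta$ and $3/(k-3)$ gives
\begin{equation}\label{eq:levels}
q^{L+k}\leq(C/q^k)^{1+\delta}q^k\leq C^{1+\delta},\qquad q^{3L/k}\leq C^{\delta}.
\end{equation}
In particular $q^L\leq C^2$, and hence $L\leq L_0$.

Let $d_0=\lceil C^\kappa\rceil$ and $d_{\ell+1}=2d_\ell^2$, so that $2d_\ell=(2d_0)^{2^\ell}$. For $\ell<L$ and large $C$,
\begin{equation}\label{eq:degree}
12d_\ell^2=3(2d_0)^{2^{\ell+1}}\leq3\cdot4^{2^{L_0}}\,C^{\mu/(8k^2(k+1))}\leq q^{1/k^2}.
\end{equation}

\emph{Recursion.} Split the rows of $A$ so that each has at most $d_0$ nonzeros, and pad their number to a positive multiple $R'$ of $q^{L+k}$. By \eqref{eq:levels}, we can take
\[
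R'\leq R+m/C^\kappa+C^{1+\delta},
\]
and the splitting costs at most $2R'$. Now apply Lemma \ref{lem:tall} repeatedly, stopping at any matrix with at most $s$ columns. At depth $\ell$ there are at most $(2q)^\ell$ matrices. Each has $R'/q^\ell$ rows, at most $Cq^{-\theta\ell}$ columns, and at most $d_\ell$ nonzeros per row. For $\ell<L$ the hypotheses of the lemma hold, by \eqref{eq:degree} and because $q^{k+1}$ divides $R'/q^\ell$. At depth $L$ every matrix has at most $s$ columns, so the recursion ends.

\emph{Cost.} Each matrix in the recursion contributes at most four times its number of rows plus columns, whether it is decomposed further or not. The matrices at depth $\ell$ have at most $2^\ell R'$ rows in total. By \eqref{eq:levels}, their total number of columns is at most
\[
(2q)^\ell\,Cq^{-\theta\ell}=2^\ell Cq^{3\ell/k}\leq2^\ell C^{1+\delta}.
\]
Summing over $\ell\leq L_0$ gives $c_s(A)=O(R'+C^{1+\delta})$, and Proposition \ref{prop:tiles} yields the DAG.

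For $A^\top$, reverse the order of the tiles and replace $z_I\gets z_I+Hz_J$ by $z_J\gets z_J+H^\top z_I$, exchanging the roles of inputs and outputs. This is again a tile program, with the same side and cost. Each entry of the computed matrix is a sum, over paths, of products of weights. Reversing all paths therefore transposes the matrix.

For the last claim, every output whose row is not zero must be modified. In any DAG it must then be loaded and stored, so the cost is at least $2R$.
\end{proof}

For comparison, take a random pattern with $d\leq C^\kappa$ nonzeros per row, where $C^{1+\delta}\leq R\leq C^{O(1)}$, $M\geq C^\mu$, and $dM\leq C^{1-\varepsilon}$. By Proposition \ref{prop:lower}, the optimal pebbling of $G_A$ costs $\Theta(Rd)$ with high probability, whereas the best equivalent DAG costs $\Theta(R)$. The dependence on the in-degree disappears entirely.

For fixed $\delta$ and $\mu$, the DAGs of both theorems can be built in expected polynomial time. The only searches are the random partitions of Lemma \ref{lem:balance}, whose success is easy to check, and the greedy codes of Lemma \ref{lem:code}, which range over polynomially many words.

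\section{Conclusion}
The optimal pebbling of the natural DAG of a sparse product can be far from the I/O complexity of the product itself, and this is the typical situation for sparse patterns. Over a commutative ring, with a polynomial-size cache and with the weights built into the DAG, every square matrix of average degree $d\geq1$ can be applied with $O(d^{1-\gamma})$ transfers per row. Every polynomially tall matrix of small enough polynomial degree can be applied with $O(1)$ transfers per row, which is optimal.

The results are asymptotic. The exponents are tiny, the transformations increase the arithmetic, and we have not studied rounding errors. It remains open to determine the best exponent $\gamma(\mu)$, and in particular whether square matrices of bounded degree admit a cost per row that is independent of the degree.

\begin{thebibliography}{99}
\bibitem{aggarwal1988} A. Aggarwal and J. S. Vitter. The input/output complexity of sorting and related problems. \emph{Communications of the ACM}, 31(9), 1988.
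\bibitem{alman2027} J. Alman, J. Nogler, and V. Vassilevska Williams. Subquadratic time matrix multiplication data structures beyond the dual exponent, with applications. arXiv:2612.46974.
\bibitem{alman2026} J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783.
\bibitem{alon2012} N. Alon, A. Moitra, and B. Sudakov. Nearly complete graphs decomposable into large induced matchings and their applications. In \emph{STOC}, 2012.
\bibitem{bender2010} M. A. Bender, G. S. Brodal, R. Fagerberg, R. Jacob, and E. Vicari. Optimal sparse matrix dense vector multiplication in the I/O-model. \emph{Theory of Computing Systems}, 47(4), 2010.
\bibitem{birk1993} Y. Birk, N. Linial, and R. Meshulam. On the uniform-traffic capacity of single-hop interconnections employing shared directional multichannels. \emph{IEEE Transactions on Information Theory}, 39(1), 1993.
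\bibitem{dinh2026} G. Dinh, V. Goyal, R. Kimmerer, J. Demmel, and Z. Zhang. Information-theoretic communication lower bounds for sparse matrix multiplication. arXiv:2611.40250.
\bibitem{greiner2010} G. Greiner and R. Jacob. The I/O complexity of sparse matrix dense matrix multiplication. In \emph{LATIN}, 2010.
\bibitem{hong1981} J.-W. Hong and H. T. Kung. I/O complexity: The red-blue pebble game. In \emph{STOC}, 1981.
\bibitem{karingula2026} S. R. Karingula and S. Lovett. A simplified proof of polynomial improvements for 3SUM and APSP. arXiv:2610.15663.
\bibitem{maddah2014} M. A. Maddah-Ali and U. Niesen. Fundamental limits of caching. \emph{IEEE Transactions on Information Theory}, 60(5), 2014.
\bibitem{pan1978} V. Ya. Pan. Strassen's algorithm is not optimal: Trilinear technique of aggregating, uniting and canceling for constructing fast algorithms for matrix operations. In \emph{FOCS}, 1978.
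\bibitem{papp2025} P. A. Papp, A. Sobczyk, and A. N. Yzelman. The impact of partial computations on the red-blue pebble game. In \emph{SPAA}, 2025. arXiv:2506.10854.
\bibitem{prakash2018} S. Prakash, A. Reisizadeh, R. Pedarsani, and A. S. Avestimehr. Coded computing for distributed graph analytics. arXiv:1801.05522.
\bibitem{shanmugam2017} K. Shanmugam, A. M. Tulino, and A. G. Dimakis. Coded caching with linear subpacketization is possible using Ruzsa--Szemer\'edi graphs. arXiv:1701.07115.
\bibitem{sobczyk2024} A. Sobczyk. I/O complexity and pebble games with partial computations. arXiv:2410.22237.
\end{thebibliography}

\end{document}
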